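\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,array}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathcal{E}_c}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ant}{ant}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\pool}{pool}
\DeclareMathOperator{\gen}{gen}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

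\title{The path-norm bound for modern networks:\\ a short proof by peeling above a threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the generalization bound of Gonon, Brisebarre, Riccietti and Gribonval for DAG ReLU networks with skip connections and $k$-max-pooling, constants included. The proof follows one quantity through the network: the expected excess of a Gaussian supremum over a fixed threshold. For this quantity, a single elementary contraction inequality removes the loss, the ReLUs and the pooling neurons. The argument also allows biases on pooling neurons, and makes the dependence on the kernel size doubly logarithmic when the number of distinct pooling operations is bounded.
\end{abstract}

\section{Introduction}

Norm-based generalization bounds control the test error of a network independently of its number of hidden neurons. Among the norms used for this purpose, the $L^1$ path-norm has the advantage of ignoring the rescalings that leave the realized function unchanged \citep{NTS15,BK19}. \citet[Theorem 3.1]{GBRG24} established a path-norm bound for arbitrary DAGs with ReLU, identity and $k$-max-pooling neurons, and with several outputs.

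The price of this generality is a long proof. The parameters are first normalized by an algorithm. An exponential moment is then peeled as in \citet{GRS18}, which calls for contraction inequalities that hold \emph{inside a convex function}: that of \citet{LT91} for the ReLU, and a new one for pooling. Along the way, the number of copies of the random signs is multiplied by the kernel size at each step. A third contraction inequality \citep{Mau16} takes care of the loss.

\emph{The purpose of this work is to obtain the same bound without this machinery.} First, \textbf{it peels the hinge $(\cdot-c)_+$ in place of the exponential}. Applying a hinge to a supremum amounts to adding one point to its index set. The plain contraction inequality, with no convex function, is therefore enough, and the same few lines serve for the loss and for every activation. Second, \textbf{it handles pooling by sorting weights}. The $j$-th largest of nonnegative weights summing to one is at most $1/j$, so a kernel of size $K$ costs a factor $1+\frac12+\dots+\frac1K$, and no copies have to be carried to the next step. Table~\ref{tab:compare} compares the two proofs.

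\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs, for depth $D$ and maximal kernel size $K$. The appendices named in the middle column are those of \citet{GBRG24}.}
\label{tab:compare}
\small
\begin{tabular}{>{\raggedright}p{0.17\textwidth}|>{\raggedright}p{0.42\textwidth}|>{\raggedright\arraybackslash}p{0.29\textwidth}}
 & \citet{GBRG24} & Here\\ \hline
Path-norm & normalization algorithm and its analysis (App.~B) & one inclusion (Lemma~\ref{lem:neurons})\\ \hline
Loss & vector contraction, with the sharp Khintchine constant & Lemma~\ref{lem:contraction}\\ \hline
ReLU & Ledoux--Talagrand, with a convex function & Lemma~\ref{lem:contraction}\\ \hline
Pooling & dedicated contraction lemmas (App.~D) & Lemma~\ref{lem:contraction}\\ \hline
Induction & over antecedents in the graph, with up to $K^{D-1}$ copies of the signs (App.~E) & one scalar recursion, \eqref{eq:recursion}
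\end{tabular}
\end{table}

\textbf{Paper structure.} Section~\ref{sec:model} recalls the model. Section~\ref{sec:bound} states the bound and outlines its proof. The complete proof, which relies on no external lemma, occupies Appendices~\ref{app:basics} to~\ref{app:details}. Appendix~\ref{app:related} records where its ingredients come from.

\section{ReLU model and path-norm}\label{sec:model}

The definitions of this section are those of \citet{GBRG24}. Write $\relu(y)=y_+=\max(y,0)$. For $1\leq k\leq m$, let $\pool_{k,m}:\R^m\to\R$ return the $k$-th largest coordinate.

\begin{definition}[Network]\label{def:network}
An architecture is a finite DAG, whose vertices are called neurons. The antecedents of $v$ form the set $\ant(v)$. The set $\Nin$ of the $\din$ neurons without antecedent is assumed disjoint from the set $\Nout$ of the $\dout$ neurons without successor. Each $v\notin\Nin$ has an activation $\rho_v$, which is the identity, the ReLU, or $\pool_{k,m}$ with kernel size $m=|\ant(v)|$. Output neurons have the identity activation.

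Parameters $\theta$ consist of a weight $\theta^{u\to v}$ for each edge and a bias $b_v$ for each $v\notin\Nin$. On input $x$, set $v(\theta,x)=x_v$ for $v\in\Nin$, and otherwise
\[
v(\theta,x)=
\begin{cases}
\rho_v\big(b_v+\sum_{u\in\ant(v)}\theta^{u\to v}u(\theta,x)\big)&\text{for an identity or ReLU neuron,}\\[2pt]
\rho_v\big((b_v+\theta^{u\to v}u(\theta,x))_{u\in\ant(v)}\big)&\text{for a pooling neuron.}
\end{cases}
\]
The network realizes $R_\theta(x)=(v(\theta,x))_{v\in\Nout}$.
\end{definition}

\begin{definition}[Path-norm]
For a path $p$, possibly reduced to one neuron, let $\Phi_p(\theta)$ be the product of the weights along $p$, multiplied by the bias of its first neuron when that neuron is not an input. Let $r_v(\theta)$ be the sum of $|\Phi_p(\theta)|$ over the paths ending at $v$. The $L^1$ path-norm is $\|\Phi(\theta)\|_1=\sum_{v\in\Nout}r_v(\theta)$.
\end{definition}

Grouping the paths by their last edge gives the only property that will be needed:
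\begin{equation}\label{eq:rv}
r_v=1\quad(v\in\Nin),\qquad\quad r_v=|b_v|+\sum_{u\in\ant(v)}|\theta^{u\to v}|\,r_u\quad(v\notin\Nin).
\end{equation}

\section{Generalization bound}\label{sec:bound}

\subsection{Main result}

\textbf{Data and loss.} Let $Z_i=(X_i,Y_i)$, $0\leq i\leq n$, be iid in $\R^{\din}\times\R^{\dout}$, and let $Z=(Z_1,\dots,Z_n)$. The loss $\ell$ is such that $\ell(\cdot,y)$ is $L$-Lipschitz on $(\R^{\dout},\|\cdot\|_2)$ for each $y$ in the support of $Y_0$.\footnote{This is the hypothesis as it appears in Table 1 of \citet{GBRG24} and as it is used in their proof. In the display of their theorem, the predictions are also quantified over the support of the labels, whereas the inequality is needed at the outputs of the networks.} With $\ell_\theta(x,y):=\ell(R_\theta(x),y)$, the generalization error of $\theta$ is
\[
\gen(\theta,Z):=\E_{Z_0}\ell_\theta(Z_0)-\frac1n\sum_{i=1}^n\ell_\theta(Z_i),
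\]
where the test errors are understood to be finite. Put $\sigma:=\big(\E\max(n,\sum_{i=1}^n\|X_i\|_\infty^2)\big)^{1/2}$.

\textbf{Architecture.} Let $D$ be the largest number of edges in a path. Among the pooling neurons, let $P$ be the number of distinct values of $k$, $Q$ the number of distinct pairs $(k,m)$, and $K$ the largest $m$, with $K=1$ if there is no pooling. Thus $Q\leq PK$. Write $H_m:=1+\frac12+\dots+\frac1m$.

\textbf{Biases.} Let $\Theta$ be a nonempty set of parameters. If all biases vanish on $\Theta$, put $\bar X_i:=X_i$ and $d:=\din$. Otherwise put $\bar X_i:=(X_i,1)$ and $d:=\din+1$. In both cases, let $s:=\max_{1\leq u\leq d}(\sum_{i=1}^n\bar X_{i,u}^2)^{1/2}$.

\begin{theorem}\label{thm:main}
Assume that $\sigma$ and $r:=\sup_{\theta\in\Theta}\|\Phi(\theta)\|_1$ are finite, and define
\[
M:=2d\,\dout\,(3+2QH_K)^{D-1},\qquad
C:=\Big(D\log\big((3+2P)K\big)+\log\Big(\frac{3+2P}{1+P}\,d\,\dout\Big)\Big)^{1/2}.
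\]
Every estimator $\hat\theta(Z)$ with values in $\Theta$ satisfies
\begin{equation}\label{eq:main}
\E\gen(\hat\theta(Z),Z)\ \leq\ \frac{2\,\E s}{n}\,L\,r\sqrt{\pi\log M}\ \leq\ \frac{4\sigma}{n}\,L\,C\,r .
\end{equation}
\end{theorem}

For null biases, the inequality between the outer terms is Theorem 3.1 of \citet{GBRG24}. Their extension to nonzero biases is covered too, and no longer excludes biases on pooling neurons. In the middle term, the contribution $D\log K$ of the kernel size becomes $O(D\log\log K)$ when $Q$ is bounded.

\begin{proof}[Sketch of proof for Theorem~\ref{thm:main}]
The details are in Appendices~\ref{app:basics} to~\ref{app:details}.

\textbf{Known ingredients.} On the sample, the values of a neuron $v$ form a vector of $\R^n$. This vector lies in $r_vT_j$ for a suitable $j\leq D-1$, where $T_0\subset T_1\subset\cdots$ are obtained from the data by alternating activations and symmetric convex hulls (Lemma~\ref{lem:neurons}). After symmetrization, the plain contraction inequality (Lemma~\ref{lem:contraction}) removes the loss. What is left is the expected maximum of $\dout$ Gaussian suprema over $T_{D-1}$.

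\textbf{What changes.} Measure a set $T\subset\R^n$ by $\Ex(T)=\E\sup_{t\in T}(\inner{g}{t}-c)_+$, with $g$ standard Gaussian. This quantity is subadditive under unions and ignores convex hulls. By Lemma~\ref{lem:contraction} again, an activation with $m$ arguments multiplies it by at most $H_m$ (Lemma~\ref{lem:peeling}). Hence $\Ex(T_{j+1})\leq(3+2QH_K)\Ex(T_j)$. The whole network thus obeys the same bound as a set of $M$ vectors of length at most $s$, and a choice of $c$ concludes.
\end{proof}

\begin{remark}[Counting fewer neurons]\label{rmk:levels}
Call \emph{level} of $v$ the largest number of ReLU or pooling neurons on a path ending at $v$, including $v$ itself. The proof uses $D-1$ only as a bound on the levels, so identity neurons are free. Moreover, if pooling neurons occur at only $J$ levels, pooling can be omitted from \eqref{eq:Tj} at all other levels, and $M$ becomes $2d\,\dout\,3^{D-1-J}(3+2QH_K)^J$. For $Q=1$ and $K\geq2$, we have $3+2H_K\leq K+4\leq3K$, so that $\log M\leq D\log3+J\log K+\log(d\,\dout)$. This is the form of the sharpened constant announced without proof in Remark 3.1 of \citet{GBRG24}.
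\end{remark}

\subsection{Why count kernel sizes separately?}

The proof of \citet[Lemma E.3]{GBRG24} brings all kernels to size $K$ by appending arguments equal to zero. This can modify a neuron, since $\max(-1,-1)\neq\max(-1,-1,0)$. We avoid this reduction and treat each pair $(k,m)$ as a separate activation, which is why $Q$ appears. The second inequality in \eqref{eq:main} shows that the published constant remains valid when kernel sizes are mixed.

\section{Conclusion}

\textbf{Contribution.} The path-norm bound for DAG ReLU networks follows from one inclusion, one elementary contraction inequality and one scalar recursion. The constant improves a little. With the values used by \citet{GBRG24} for ResNet152 on ImageNet ($D=152$, $P=Q=1$, $K=9$, $\din=150528$, $\dout=1000$), the factor $4C\simeq98$ becomes $2\sqrt{\pi\log M}\simeq66$. This does not affect the gap with practice that they report, which is due to the size of the path-norm.

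\textbf{Other activations.} The only properties of the ReLU used below are that it is positively homogeneous and $1$-Lipschitz. Any other scalar activation with these properties, such as a leaky ReLU with a fixed slope in $[0,1]$, can be included by adding $2$ to the factor $3+2QH_K$.

\begin{thebibliography}{99}
\bibitem[Barron and Klusowski(2019)]{BK19}
A.~R. Barron and J.~M. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.

\bibitem[Golowich et~al.(2018)]{GRS18}
N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. In \emph{COLT}, 2018. arXiv:1712.06541.

\bibitem[Gonon et~al.(2024)]{GBRG24}
A.~Gonon, N.~Brisebarre, E.~Riccietti, and R.~Gribonval. A path-norm toolkit for modern networks: consequences, promises and challenges. In \emph{ICLR}, 2024. arXiv:2310.01225.

\bibitem[Lai and Robbins(1976)]{LR76}
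T.~L. Lai and H.~Robbins. Maximally dependent random variables. \emph{Proc. Natl. Acad. Sci. USA}, 73:286--288, 1976.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lei et~al.(2023)]{LYYZ23}
Y.~Lei, T.~Yang, Y.~Ying, and D.-X. Zhou. Generalization analysis for contrastive representation learning. In \emph{ICML}, 2023. arXiv:2302.12383.

\bibitem[Maurer(2016)]{Mau16}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016. arXiv:1605.00251.

\bibitem[Meir and Zhang(2003)]{MZ03}
R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.}, 4:839--860, 2003.

\bibitem[Nakhleh and Nowak(2026)]{NN26}
J.~Nakhleh and R.~D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

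\bibitem[Neyshabur et~al.(2015)]{NTS15}
B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.

\bibitem[Vitale(2000)]{Vit00}
R.~A. Vitale. Some comparisons for Gaussian processes. \emph{Proc. Amer. Math. Soc.}, 128:3043--3046, 2000.
\end{thebibliography}

\appendix
\section*{Supplementary material}

Throughout, the symbols $\eps_i$ and $\eps_{i,j}$ denote independent uniform signs, independent of everything else. The sample is fixed in Appendices~\ref{app:basics} to~\ref{app:peeling}.

\section{Neurons and convex hulls}\label{app:basics}

Let $\Act$ consist of the ReLU, for which $m=1$, and of the $Q$ functions $\pool_{k,m}$ used by the architecture. Each $\rho:\R^m\to\R$ in $\Act$ is positively homogeneous, vanishes at $0$, and is invariant under permutations of its arguments. It is also $1$-Lipschitz for $\|\cdot\|_\infty$, because it is non-decreasing and grows by at most $\delta$ when all its arguments grow by $\delta\geq0$.

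\begin{definition}
For $T\subset\R^n$, and with $\rho$ applied coordinate by coordinate, let
\[
\rho[T]:=\Big\{\rho(a_1t^1,\dots,a_mt^m)\ :\ t^1,\dots,t^m\in T,\ \ a_j\geq0,\ \ \textstyle\sum_j a_j=1\Big\}\subset\R^n .
\]
Let $T_0$ be the convex hull of the $2d$ vectors $\pm(\bar X_{i,u})_{i=1}^n$, $1\leq u\leq d$, and let
\begin{equation}\label{eq:Tj}
T_{j}:=\conv\Big(T_{j-1}\cup\bigcup_{\rho\in\Act}\big(\rho[T_{j-1}]\cup-\rho[T_{j-1}]\big)\Big),\qquad j\geq1 .
\end{equation}
\end{definition}

The sets $T_j$ are increasing, bounded, convex and symmetric. In particular, $\alpha T_j+\beta T_j=(|\alpha|+|\beta|)T_j$ for all real $\alpha,\beta$. Write $\mathbf v(\theta):=(v(\theta,X_i))_{i=1}^n$, and recall the levels of Remark~\ref{rmk:levels}.

\begin{lemma}\label{lem:neurons}
If $v$ has level $j$, then $\mathbf v(\theta)\in r_v(\theta)\,T_j$ for every $\theta\in\Theta$. In particular, $\mathbf v(\theta)\in r_v(\theta)\,T_{D-1}$ for every $v\in\Nout$.
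\end{lemma}

\begin{proof}
We proceed in topological order, the claim being clear for input neurons. Let $v\notin\Nin$ have level $j$. Note that $b_v\mathbf 1\in|b_v|T_0$, since either $b_v=0$ or $\mathbf 1\in T_0$.

\textbf{Identity neuron.} The antecedents have level at most $j$, so \eqref{eq:rv} gives $\mathbf v=b_v\mathbf 1+\sum_u\theta^{u\to v}\mathbf u\in r_vT_j$.

\textbf{ReLU neuron.} The antecedents have level at most $j-1$, so the same sum lies in $r_vT_{j-1}$. By homogeneity, $\mathbf v\in r_v\relu[T_{j-1}]\subset r_vT_j$.

\textbf{Pooling neuron.} The antecedents again have level at most $j-1$. Write $\theta^{u\to v}\mathbf u=w_ut^u$ with $w_u=|\theta^{u\to v}|r_u$ and $t^u\in T_{j-1}$, and let $w=\sum_uw_u$. Pooling commutes with adding the same constant to all arguments, so by homogeneity and \eqref{eq:rv},
\[
\mathbf v=b_v\mathbf 1+\rho_v\big((w_ut^u)_u\big)\in|b_v|T_0+w\,\rho_v[T_{j-1}]\subset r_vT_j .
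\]

Finally, any path ending at an output extends to one that starts at an input. The latter has at most $D+1$ neurons, and its two ends are neither ReLU nor pooling neurons. Outputs therefore have level at most $D-1$.
\end{proof}

\section{Contraction lemma}\label{app:contraction}

The next lemma is proved by the argument of \citet{MZ03} and \citet[Lemma 7]{Mau16}. We keep the offset $\beta$ in the statement.

\begin{lemma}\label{lem:contraction}
Let $S$ be a nonempty set, and let $\beta,f_1,\dots,f_n:S\to\R$ and $z_1,\dots,z_n:S\to\R^m$ be bounded. Let $\xi_1,\dots,\xi_n$ be independent, integrable, symmetric random vectors of $\R^m$ such that
\[
|f_i(\tau)-f_i(\tau')|\leq\E\,|\inner{\xi_i}{z_i(\tau)-z_i(\tau')}|\qquad\text{for all $i$ and all }\tau,\tau'\in S .
\]
Then
\[
\E\sup_{\tau\in S}\Big(\beta(\tau)+\sum_{i=1}^n\eps_if_i(\tau)\Big)\leq\E\sup_{\tau\in S}\Big(\beta(\tau)+\sum_{i=1}^n\inner{\xi_i}{z_i(\tau)}\Big).
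\]
\end{lemma}

\begin{proof}
Replace the terms one at a time, conditioning on the others and absorbing them in $\beta$. This leaves the case $n=1$, where
\begin{align*}
2\,\E\sup_\tau\big(\beta(\tau)+\eps f(\tau)\big)
&=\sup_{\tau,\tau'}\big(\beta(\tau)+\beta(\tau')+f(\tau)-f(\tau')\big)\\
&\leq\E\sup_{\tau,\tau'}\big(\beta(\tau)+\beta(\tau')+|\inner{\xi}{z(\tau)-z(\tau')}|\big)\\
&=\E\sup_\tau\big(\beta(\tau)+\inner{\xi}{z(\tau)}\big)+\E\sup_{\tau'}\big(\beta(\tau')-\inner{\xi}{z(\tau')}\big).
\end{align*}
The absolute value was dropped because $\tau$ and $\tau'$ can be exchanged. The last two terms are equal since $\xi$ is symmetric.
\end{proof}

\section{Peeling above a threshold}\label{app:peeling}

Fix $c\in\R$ and let $g$ be a standard Gaussian vector of $\R^n$. For a nonempty bounded $T\subset\R^n$, define
\[
\Ex(T):=\E\sup_{t\in T}\big(\inner{g}{t}-c\big)_+ .
\]
The law of $g$ is symmetric, and $t\mapsto(\inner gt-c)_+$ is convex and nonnegative. Therefore
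\begin{equation}\label{eq:rules}
\Ex(-T)=\Ex(T),\qquad\Ex\big(\conv(U_1\cup\dots\cup U_p)\big)\leq\Ex(U_1)+\dots+\Ex(U_p).
\end{equation}

\begin{lemma}\label{lem:peeling}
If $\rho\in\Act$ has $m$ arguments, then $\Ex(\rho[T])\leq H_m\,\Ex(T)$.
\end{lemma}

\begin{proof}
Since $\rho$ is invariant under permutations, we may impose $a_1\geq\dots\geq a_m$ in the definition of $\rho[T]$. Then $a_j\leq1/j$. For each such tuple $\tau=(a,t^1,\dots,t^m)$, set
\[
z_i(\tau):=(a_1t^1_i,\dots,a_mt^m_i),\qquad\beta(\tau):=-c .
\]
Let $S$ consist of these tuples and of one more point, at which $\beta$ and all the $z_i$ vanish.

Condition on $g$, and apply Lemma~\ref{lem:contraction} to $f_i:=g_i\,\rho\circ z_i$ and $\xi_i:=g_i(\eps_{i,1},\dots,\eps_{i,m})$. Its hypothesis holds because $\rho$ is $1$-Lipschitz for $\|\cdot\|_\infty$ and because, for every $y\in\R^m$,
\[
\E\Big|\sum_j\eps_{i,j}y_j\Big|\geq\max_l\Big|\E\Big(\eps_{i,l}\sum_j\eps_{i,j}y_j\Big)\Big|=\|y\|_\infty .
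\]
As $\rho(0)=0$, the extra point contributes the value $0$ to both suprema, which produces the positive parts. Now average over $g$. The vectors $(\eps_ig_i)_i$ and $g^j:=(\eps_{i,j}g_i)_i$ are each standard Gaussian, so
\[
\Ex(\rho[T])\leq\E\sup_{a,t^1,\dots,t^m}\Big(\sum_{j=1}^ma_j\big(\inner{g^j}{t^j}-c\big)\Big)_+
\leq\sum_{j=1}^m\frac1j\,\E\sup_{t\in T}\big(\inner{g^j}{t}-c\big)_+=H_m\,\Ex(T).\qedhere
\]
\end{proof}

In \eqref{eq:Tj}, the set $T_{j-1}$ appears once and each activation appears with two signs. By \eqref{eq:rules} and Lemma~\ref{lem:peeling},
\begin{equation}\label{eq:recursion}
\Ex(T_j)\leq(3+2QH_K)\,\Ex(T_{j-1}).
\end{equation}

\section{Deriving the generalization bound (Theorem~\ref{thm:main})}\label{app:details}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All suprema over $\Theta$ below are of continuous functions of $\theta$. They can be taken over a countable dense subset, and are thus measurable.

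\textbf{Step 1: symmetrize.} Let $Z'$ be an independent copy of $Z$. Exchanging $Z_i$ and $Z'_i$ preserves the joint law, whence the classical inequality
\begin{equation}\label{eq:sym}
\E\gen(\hat\theta(Z),Z)\leq\frac1n\,\E\sup_{\theta\in\Theta}\sum_{i=1}^n\eps_i\big(\ell_\theta(Z_i')-\ell_\theta(Z_i)\big)\leq\frac2n\,\E\sup_{\theta\in\Theta}\sum_{i=1}^n\eps_i\ell_\theta(Z_i).
\end{equation}
Steps 2 and 3 are conditional on $Z$.

\textbf{Step 2: remove the loss.} Let $g^v$, $v\in\Nout$, be independent standard Gaussian vectors of $\R^n$, and let $W_v:=\sup_{t\in T_{D-1}}\inner{g^v}{t}\geq0$. The vectors $\xi_i:=L\sqrt{\pi/2}\,(g^v_i)_{v\in\Nout}$ satisfy $\E|\inner{\xi_i}{y}|=L\|y\|_2$. Lemma~\ref{lem:contraction} thus applies with $S=\Theta$, $\beta=0$, $f_i(\theta)=\ell_\theta(Z_i)$ and $z_i(\theta)=R_\theta(X_i)$, which are bounded by Lemma~\ref{lem:neurons}. The latter lemma also gives $\inner{g^v}{\mathbf v(\theta)}\leq r_v(\theta)W_v$. Since $\sum_{v\in\Nout}r_v(\theta)\leq r$,
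\begin{equation}\label{eq:loss}
\E\sup_{\theta\in\Theta}\sum_{i=1}^n\eps_i\ell_\theta(Z_i)\leq L\sqrt{\frac\pi2}\;\E\sup_{\theta\in\Theta}\sum_{v\in\Nout}\inner{g^v}{\mathbf v(\theta)}\leq L\,r\sqrt{\frac\pi2}\;\E\max_{v\in\Nout}W_v .
\end{equation}

\textbf{Step 3: peel and choose the threshold.} We show that $\E\max_vW_v\leq s\sqrt{2\log M}$. If $s=0$, then every $T_j$ equals $\{0\}$, so assume $s>0$. Let $\lambda>0$. The inequality $y_+\leq e^{\lambda y-1}/\lambda$ gives
\[
\Ex(\{t\})\leq\lambda^{-1}e^{\lambda^2s^2/2-\lambda c-1}\qquad\text{whenever }\|t\|_2\leq s,
\]
and $T_0$ is the convex hull of $2d$ such vectors. From $\max_vW_v\leq c+\sum_v(W_v-c)_+$, \eqref{eq:recursion} and \eqref{eq:rules}, we get
\[
\E\max_vW_v\leq c+\dout\,\Ex(T_{D-1})\leq c+\frac M\lambda\,e^{\lambda^2s^2/2-\lambda c-1}.
\]
Take $\lambda=\sqrt{2\log M}/s$ and $c=s\sqrt{2\log M}-1/\lambda$. The exponential equals $1/M$, so the right-hand side equals $s\sqrt{2\log M}$. Inserting this in \eqref{eq:loss}, and then in \eqref{eq:sym}, proves the first inequality of \eqref{eq:main}.

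\textbf{Step 4: compare the constants.} The inequality $\log y\leq y-1$ at $y=K^{1/4}/2$, together with $4\log2<3$, gives $H_K\leq1+\log K\leq2K^{1/4}$. Also $\max_{y\geq0}(2y-y^{5/4})=\frac25(\frac85)^4<3$, which at $y=3+2P$ gives $3+4P\leq(3+2P)^{5/4}$. Since $Q\leq PK$,
\[
3+2QH_K\leq(3+4P)K^{5/4}\leq\big((3+2P)K\big)^{5/4}.
\]
As $2\leq\frac{3+2P}{1+P}$, it follows that $\log M\leq\frac54C^2$, and so $2\sqrt{\pi\log M}\leq\sqrt{5\pi}\,C\leq4C$. Finally, $\E s\leq(\E s^2)^{1/2}\leq\sigma$. This proves the second inequality of \eqref{eq:main}.
\end{proof}

\section{Related works}\label{app:related}

\textbf{Path-norm bounds.} The model and the bound $4\sigma LCr/n$ are due to \citet{GBRG24}, and we know of no other proof at this level of generality. From their proof we retain the idea of giving each argument of a pooling neuron its own random signs. The idea of paying a constant factor per layer inside a convex function, so that the depth enters through a square root, is that of \citet{GRS18}.

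\textbf{Iterated convex hulls.} The closest argument in outline is that of \citet{BK19}, for layered scalar-valued ReLU networks without pooling. They describe these networks by iterated symmetric convex hulls, and peel a Rademacher or Gaussian exponential moment using the comparison theorems of \citet{LT91} and \citet{Vit00}. \citet{NN26} develop such hulls for general scalar activations in fully-connected networks. The sets $T_j$ adapt this construction to skip connections and pooling.

\textbf{Contraction and thresholds.} The proof of Lemma~\ref{lem:contraction} belongs to \citet{MZ03} and \citet{Mau16}, and the first inequality of \eqref{eq:loss} is the Gaussian case of Maurer's Theorem 3. Comparison inequalities with convex functions are derived from linear ones by \citet{Vit00} for Gaussian processes, and a vector contraction inequality with a convex function is obtained by approximation in \citet[Appendix E]{LYYZ23}. The extra point in Lemma~\ref{lem:peeling} is a device of this kind, and we do not claim it as new. Bounding a maximum by a threshold plus the sum of the excesses goes back to \citet{LR76}. What the present proof adds is to run the whole peeling on this excess, so that one elementary lemma covers every contraction, and to sort the weights of pooling neurons, which yields the factor $H_m$.

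\end{document}
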